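# Multi-Agent Constrained Policy Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multi-Agent Constrained Policy Optimisation (MACPO), each agent owns its safety constraints and is expected to repair them when they are violated. We ask how hard it is to make a whole team safe, given that every agent can make itself safe whatever the others do. Consider $n$ agents with $q$ actions each, a state space $\mathcal S$ and state-dependent costs. Suppose that each agent can unilaterally bring its costs down to $\beta$, and that the safety threshold is $c>\beta$. For a fixed discount factor, we show that finding a feasible product policy takes

$$|\mathcal S|^{\Theta(\log q/\zeta^2)}\ \text{ samples},\qquad \zeta=\sqrt c-\sqrt\beta,$$

up to a factor $\log n$, with the lower bound holding for small thresholds and margins. No structure is assumed on the transition function, which has $q^n$ rows per state. The upper bound rests on a trust region theorem: every joint policy can be made feasible by a change whose size, summed over all agents, is $O(\zeta^{-2}\log|\mathcal S|)$. The sample bound extends, with a logarithmic loss in the exponent, to one action-dependent cost per agent. With two such costs per agent, no polynomial bound holds, even at a constant margin.

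## 1. Introduction

Safe reinforcement learning aims to improve a policy while keeping its expected costs below given thresholds. Most guarantees of this kind are inductive: if the current policy is safe, then so is the next. Training, however, usually starts from a policy that is not safe.

For a single agent, finding a safe policy amounts to estimating a model and solving a linear program. For a team, the model has one row per joint action, and the set of safe product policies need not be convex. Gu et al. (2021) address this in MACPO with a *recovery step*, in which an agent that violates its constraint descends its own cost. They also report experiments in which teams recover from unsafe initial policies.

The natural setting for such a step is one where each agent is always able to repair its own constraints. Even then, one agent's repair may undo another's. This leads to our question:

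> If every agent can make itself safe, how much experience is needed to make all of them safe at once?

The answer depends on a modelling choice of Gu et al.: an agent's cost is a function of the state and of its *own* action. Other agents can therefore endanger it only through the state, which carries at most $\log|\mathcal S|$ nats per step. Combining this observation with a fixed-point argument, we obtain three results.

1. **Safety is nearby.** With state costs, a feasible policy lies in a trust region around any joint policy. The total radius of the region does not depend on $n$ (Corollary 4.4).
2. **Recovery needs few samples.** A non-adaptive algorithm finds a feasible policy from a number of samples that is logarithmic in $n$ and, for a fixed margin, polynomial in $|\mathcal S|$ (Theorem 4.5).
3. **The result is tight.** For state costs, the degree of this polynomial is optimal up to a factor depending only on the discount (Theorem 5.1). Conflicting action-dependent costs force superpolynomially many samples (Theorem 5.2).

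## 2. Related Work

The recovery step originates in single-agent constrained policy optimisation (Achiam et al., 2017). Later multi-agent theory largely assumes that recovery has already happened. Alatur et al. (2023) require a feasible initial policy. Jordan et al. (2024) require a strictly feasible one, and point out that finding it may be intractable.

Our recoverability assumption is a quantitative form of the strong Slater condition, under which Altman and Shwartz (2000) proved that constrained equilibria exist. Feasible policies are thus known to exist. The only general way of learning one that we know of estimates the transition function at all $q^n$ joint actions. Methods that avoid this dependence, such as V-learning (Jin et al., 2021), return correlated equilibria. These need not be safe, because an agent that can protect itself against independent teammates may fail against correlated ones.

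That few players can be pivotal for a common outcome is a classical principle (Fudenberg et al., 1998; Al-Najjar and Smorodinsky, 2000). Sugaya and Wolitzky use an information-theoretic form of it in repeated games, and Lemma 4.2 is a version of the same idea. The new step is Theorem 4.3, which turns a bound on a weighted average of agents into a bound for *every* agent. Evaluating many policies from one batch of random play goes back to Kearns et al. (1999).

The closest lower bounds concern approximate Nash equilibria, which need $2^{\Omega(n)}$ payoff queries (Rubinstein, 2016; see Goldberg and Katzman, 2021, for games of small influence). They address neither feasibility alone nor the number of states. Our hard instances use the hidden-path method of Hirsch et al. (1989), on a cone similar to that of Lin and Sternfeld (1985), with Rubinstein's idea of encoding the path. To reduce the number of states, we use the classical majority random access code (Ambainis et al., 2008).

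## 3. Problem Formulation

We use the constrained Markov game of Gu et al. (2021), with finite spaces. There are $n$ agents and $|\mathcal S|\ge2$ states. Agent $i$ has an action set $\mathcal A^i$ of size at most $q$, where $q\ge2$, and cost functions $C^i_j:\mathcal S\times\mathcal A^i\to[0,1]$ for $j\le m^i$. The initial distribution is fixed, the discount factor is $\gamma\in(0,1)$, and the transition function depends arbitrarily on the joint action. The reward plays no part in recovery.

A *joint policy* $\boldsymbol\pi=(\pi^1,\dots,\pi^n)$ is a product of stationary policies. We write

$$\rho_{\boldsymbol\pi}(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s),\qquad J^i_j(\boldsymbol\pi)=\mathbb E_{s\sim\rho_{\boldsymbol\pi},\,a\sim\pi^i(\cdot|s)}\big[C^i_j(s,a)\big].$$

The policy is *feasible* if $J^i_j(\boldsymbol\pi)\le c^i_j$ for all $i$ and $j$.

**Definition 3.1.** Let $0\le\beta^i_j<c^i_j\le1$. A policy $d^i$ is a *safe reply* to $\boldsymbol\pi^{-i}$ if $J^i_j(d^i,\boldsymbol\pi^{-i})\le\beta^i_j$ for all $j$. The game is *recoverable* if every agent has a safe reply to every $\boldsymbol\pi^{-i}$. Its *margin* is

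$$\zeta=\min_{i,j}\Big(\sqrt{c^i_j}-\sqrt{\beta^i_j}\Big).$$

With common levels, $\zeta^2$ is within a factor of four of $(c-\beta)^2/c$.

**Definition 3.2.** The costs are *state costs* if they do not depend on actions. They are *aligned* if, at every state, each agent has a *cheapest action* that minimises all of its costs simultaneously.

State costs are aligned, and so are arbitrary costs when every $m^i=1$. The costs in the benchmarks of Gu et al. are determined by the position of the robot.

A *learner* knows everything except the transition function. One *sample* consists of choosing a state and a joint action, and receiving a next state from a simulator. The learner succeeds if it outputs a feasible joint policy.

Logarithms are natural unless marked otherwise, and $H^2(P,Q)=\sum_s(\sqrt{P(s)}-\sqrt{Q(s)})^2$.

## 4. Multi-Agent Constrained Policy Recovery

We first show that a feasible policy exists close to a given one. We then use this to search for it with a single batch of data.

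### 4.1. A Trust Region That Contains a Feasible Policy

**Definition 4.1.** For a joint policy $\boldsymbol u$ and $k>0$, let $\Pi_k(\boldsymbol u)$ be the set of joint policies of the form

$$\pi^i(\cdot|s)=\big(1-w^i(s)\big)\,u^i(\cdot|s)+w^i(s)\,d^i(\cdot|s),\tag{1}$$

where the $d^i$ are policies and each $w(s)$ lies in $W_k=\{w\in[0,1]^n:\sum_iw^i\le k\}$.

Under (1), each agent tosses a private coin at every step to decide whether to depart from $\boldsymbol u$. At most $k$ agents do so in expectation. Let $P_s$ and $P^i_s$ be the laws of the state following $s$ under $\boldsymbol\pi$ and under $(d^i,\boldsymbol\pi^{-i})$, respectively.

**Lemma 4.2.** *For every policy of the form (1) and every state $s$,*

$$\sum_{i=1}^nw^i(s)\,H^2(P^i_s,P_s)\le\log|\mathcal S|.$$

The proof is in Appendix A. The lemma says little about agents of small weight, who are nearly everyone when $n\gg k$. We therefore give the weight to those agents whose safe replies would change the dynamics most. The replies depend on the weights in turn, so the two are chosen together as a fixed point.

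**Theorem 4.3.** *In a recoverable game, for every $\boldsymbol u$ and $k>0$, there is a policy $\boldsymbol\pi\in\Pi_k(\boldsymbol u)$ such that every agent $i$ has a safe reply $d^i$ to $\boldsymbol\pi^{-i}$ with*

$$H^2\big(\rho_{\boldsymbol\pi},\,\rho_{(d^i,\boldsymbol\pi^{-i})}\big)\le\frac{\gamma\log|\mathcal S|}{(1-\gamma)k}.$$

The proof is in Appendix A. Under $\boldsymbol\pi$, every agent faces almost the state distribution that its own safe reply would produce. This bounds its costs.

**Corollary 4.4.** *Suppose that, in addition, $\mathbb E_{a\sim u^i(\cdot|s)}C^i_j(s,a)\le\min_aC^i_j(s,a)+\eta$ for all $i,j,s$. Then the policy of Theorem 4.3 satisfies*

$$\sqrt{J^i_j(\boldsymbol\pi)}\le\sqrt{\beta^i_j}+\sqrt{\frac{\gamma\log|\mathcal S|}{(1-\gamma)k}}+\sqrt\eta\qquad\text{for all }i,j.$$

*In particular, with state costs, for every joint policy $\boldsymbol u$ there is a feasible $\boldsymbol\pi$ such that*

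$$\max_s\sum_{i=1}^nD_{\rm TV}\big(u^i(\cdot|s),\pi^i(\cdot|s)\big)\le\frac{\gamma\log|\mathcal S|}{(1-\gamma)\zeta^2}.\tag{2}$$

The radius in (2) depends on neither the number of agents nor the number of constraints. It is also independent of how unsafe $\boldsymbol u$ is.

### 4.2. Recovery from a Single Batch

Policies in $\Pi_k(\boldsymbol u)$ rarely have more than $3k$ agents departing from $\boldsymbol u$ at once. If $\boldsymbol u$ gives every action probability at least $1/R$, then each such departure also occurs by chance under $\boldsymbol u$, with probability $R^{-O(k)}$. Samples from $\boldsymbol u$ therefore evaluate the entire trust region.

For a confidence parameter $\delta\in(0,1)$, set

$$\eta=\frac{\zeta^2}{16},\qquad\alpha=\frac{(1-\gamma)\zeta^2}{8},\qquad k=\frac{16\log|\mathcal S|}{(1-\gamma)\zeta^2},\qquad K_0=\lceil3k\rceil,$$

$$M_0=\Big\lceil\alpha^{-2}\log\big(2^{|\mathcal S|+1}|\mathcal S|(nq+1)^{K_0}/\delta\big)\Big\rceil.$$

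**Algorithm 1: Single-Batch Recovery**

1. With state costs, let $\boldsymbol u$ be uniform and $R=q$. Otherwise, let $u^i$ play uniformly with probability $\eta$ and a cheapest action with probability $1-\eta$, and let $R=q/\eta$.
2. At every state $s$, draw $\lceil2R^{K_0}\rceil M_0$ joint actions from $\boldsymbol u(\cdot|s)$, and sample a next state for each.
3. For every set $K$ of at most $K_0$ agents and every partial action $\boldsymbol a^K$, let $\hat P(\cdot|s,\boldsymbol a^K)$ be the empirical law of the next state among the samples that agree with $\boldsymbol a^K$. If there are none, or if $|K|>K_0$, use a fixed arbitrary law.
4. For a policy of the form (1), put $\hat P_s=\mathbb E\,\hat P(\cdot|s,\boldsymbol a^K)$. Here each agent joins $K$ independently with probability $w^i(s)$, and if it joins, draws its action from $d^i(\cdot|s)$. Let $\hat J^i_j$ be the costs computed with the kernel $\hat P$.
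5. Return a policy of the form (1) with $\hat J^i_j\le c^i_j-\zeta^2/4$ for all $i,j$, if one exists.

**Theorem 4.5.** *In a recoverable game with aligned costs, Algorithm 1 returns a feasible joint policy with probability at least $1-\delta$. It uses at most*

$$|\mathcal S|^{\,O\left(\frac{\log R}{(1-\gamma)\zeta^2}\right)}\,\log\frac{2n}{\delta}$$

*samples, where $R=q$ for state costs and $R=16q/\zeta^2$ otherwise. The implied constant is absolute.*

The proof is in Appendix B. The output meets every constraint of every agent exactly, and executing it requires no shared randomness. The guarantee concerns samples only, as we do not claim that Step 5 runs in polynomial time.

## 5. Hard Instances

One might hope to move the margin out of the exponent, as is possible for a single agent. The next theorem rules this out.

**Theorem 5.1.** *Fix $q\ge2$, $\gamma\in(0,1)$ and levels $0<\beta<c\le\gamma/4$ with $c-\beta\le\gamma/12800$. For all sufficiently large $|\mathcal S|$, there is a distribution over recoverable games, with one state cost per agent and $n=O(\log|\mathcal S|)$ agents, on which every learner that uses at most*

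$$|\mathcal S|^{\,a_0\gamma\log q/\zeta^2}$$

*samples succeeds with probability $o(1)$. The constant $a_0>0$ is absolute, while the constant in the bound on $n$ depends on $\gamma,\beta,c$.*

The proof is in Appendices C and D. It applies even if the learner may output a correlated policy and need only bring the *average* cost below $c$. For state costs and fixed $\gamma$, Theorems 4.5 and 5.1 determine the exponent up to a constant. It has order $(\log q)/c$ when $\beta\le c/2$, and order $c\log q/(c-\beta)^2$ in general. Remark D.2 shows that the radius in (2) also has the right order.

Alignment cannot be removed from Theorem 4.5.

**Theorem 5.2.** *For every $\gamma\in(0,1)$, there are levels $\beta<c$, depending only on $\gamma$, with the following property. For infinitely many $|\mathcal S|$, there is a distribution over recoverable games with $n\le|\mathcal S|^{O(1)}$ agents, each having two actions and two costs, on which succeeding with constant probability requires $|\mathcal S|^{\Omega(\log|\mathcal S|)}$ samples.*

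The proof is in Appendix E.

The other two assumptions are needed as well. Without recoverability, a single hidden joint action may lead to the only safe state, so three states already force $\Omega(q^n)$ samples. If costs may be unknown functions of the joint action, then Lemma D.1 forces $q^{\Omega(n)}$ samples in a recoverable game with one state.

## 6. Conclusion

When agents endanger one another only through the state, and each can protect itself, the sample complexity of recovery is governed by the number of states and the margin. For aligned costs, the size of the team enters only logarithmically. For state costs and a fixed discount, we have determined the exponent up to a constant.

Three questions remain open: whether the factor $1/(1-\gamma)$ belongs in the exponent, how fast Step 5 can be carried out, and whether quasi-polynomially many samples suffice for costs that are not aligned.

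## A. Proofs of the Trust Region Results

**Proof of Lemma 4.2.** Let $\xi^i\sim\mathrm{Bernoulli}(w^i(s))$ be independent. Agent $i$ follows $d^i$ if $\xi^i=1$, and $u^i$ otherwise. The next state $s'$ has law $P_s$. If $w^i(s)>0$, its law given $\xi^i=1$ is $P^i_s$. Hence the mutual information satisfies

$$I(\xi^i;s')\ge w^i(s)\,D_{\rm KL}(P^i_s\|P_s)\ge w^i(s)\,H^2(P^i_s,P_s).$$

By independence, $\sum_iI(\xi^i;s')\le I(\xi^1,\dots,\xi^n;s')\le\log|\mathcal S|$. ∎

**Proof of Theorem 4.3.** Consider the compact convex set of triples $(\mu,d,w)$, where each $\mu^i$ is a distribution on $\mathcal S\times\mathcal A^i$, each $d^i$ is a policy, and each $w(s)\in W_k$. A triple determines $\boldsymbol\pi$ through (1), and also the numbers $D^i(s)=H^2(P^i_s,P_s)$. Both depend continuously on the triple.

Map $(\mu,d,w)$ to the set of all $(\bar\mu,\bar d,\bar w)$ satisfying three conditions:

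- $\bar\mu^i$ obeys the discounted flow equations of the decision process that agent $i$ faces against $\boldsymbol\pi^{-i}$, and $\sum_{s,a}\bar\mu^i(s,a)C^i_j(s,a)\le\beta^i_j$ for all $j$.
- $\mu^i(s,a)=\bar d^i(a|s)\sum_b\mu^i(s,b)$ for all $i,s,a$.
- $\bar w(s)$ maximises $\sum_i\bar w^i(s)D^i(s)$ over $W_k$.

This set is convex, and it is non-empty by recoverability. The correspondence has a closed graph, so Kakutani's theorem gives a fixed point. At that point, $\mu^i$ is the occupancy measure of $d^i$ against $\boldsymbol\pi^{-i}$, because a solution of the flow equations is the occupancy measure of the policy obtained from it by conditioning (Altman, 1999). Thus $d^i$ is a safe reply.

We claim that $D^i(s)\le\varepsilon:=(\log|\mathcal S|)/k$ for all $i$ and $s$. Suppose that $D^i(s)>0$. Then $w^i(s)<1$, since $w^i(s)=1$ would give $P^i_s=P_s$. The optimality of $w(s)$ now has two consequences:

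- $\sum_hw^h(s)=k$, as otherwise $w^i(s)$ could be increased.
- $D^h(s)\ge D^i(s)$ whenever $w^h(s)>0$, as otherwise weight could be moved from $h$ to $i$.

Lemma 4.2 therefore gives

$$kD^i(s)\le\sum_hw^h(s)D^h(s)\le\log|\mathcal S|,$$

which proves the claim.

Equivalently, the affinity $\sum_{s'}\sqrt{P_s(s')P^i_s(s')}$ is at least $1-\varepsilon/2$ at every state. Summing over one step at a time, the two laws of $(s_0,\dots,s_t)$ have affinity at least $(1-\varepsilon/2)_+^t\ge1-t\varepsilon/2$. Their $H^2$ distance is thus at most $t\varepsilon$. By data processing and joint convexity,

$$H^2\big(\rho_{\boldsymbol\pi},\rho_{(d^i,\boldsymbol\pi^{-i})}\big)\le(1-\gamma)\sum_t\gamma^t\,t\varepsilon=\frac{\gamma\varepsilon}{1-\gamma}.\qquad∎$$

**Proof of Corollary 4.4.** Fix $i,j$, and let $\bar C(s)=\mathbb E_{a\sim d^i(\cdot|s)}C^i_j(s,a)\in[0,1]$. The expected cost of $u^i$ at $s$ is at most $\bar C(s)+\eta$, and hence so is that of $\pi^i$. Therefore $J^i_j(\boldsymbol\pi)\le\mathbb E_{\rho_{\boldsymbol\pi}}\bar C+\eta$.

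Write $\rho'=\rho_{(d^i,\boldsymbol\pi^{-i})}$. The Euclidean triangle inequality, applied to the vectors $\sqrt{\rho_{\boldsymbol\pi}\bar C}$ and $\sqrt{\rho'\bar C}$, gives

$$\sqrt{\mathbb E_{\rho_{\boldsymbol\pi}}\bar C}\le\sqrt{\mathbb E_{\rho'}\bar C}+H(\rho_{\boldsymbol\pi},\rho')\le\sqrt{\beta^i_j}+H(\rho_{\boldsymbol\pi},\rho').$$

The first claim follows. With state costs, every $\boldsymbol u$ satisfies the hypothesis with $\eta=0$. Take $k$ equal to the right-hand side of (2), and note that agent $i$ moves by at most $w^i(s)$ in total variation. ∎

## B. Analysis of Algorithm 1

**Proof of Theorem 4.5.** *Existence.* By Corollary 4.4, some $\boldsymbol\pi\in\Pi_k(\boldsymbol u)$ has $\sqrt{J^i_j(\boldsymbol\pi)}\le\sqrt{c^i_j}-\zeta/2$ for all $i,j$. Since $\sqrt{c^i_j}\ge\zeta$, it satisfies

$$J^i_j(\boldsymbol\pi)\le c^i_j-3\zeta^2/4.\tag{3}$$

*Estimation.* Let $P(\cdot|s,\boldsymbol a^K)$ be the law of the next state when the agents in $K$ play $\boldsymbol a^K$ and the rest follow $\boldsymbol u$. Fix $s$ and $\boldsymbol a^K$ with $|K|\le K_0$. A sample agrees with $\boldsymbol a^K$ with probability at least $R^{-K_0}$. By Chernoff's bound, fewer than $M_0$ samples agree with probability at most $e^{-M_0/4}$.

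Given which samples agree, their next states are independent with law $P(\cdot|s,\boldsymbol a^K)$. If there are at least $M_0$ of them, Hoeffding's inequality over all subsets of $\mathcal S$ shows that

$$D_{\rm TV}\big(\hat P(\cdot|s,\boldsymbol a^K),P(\cdot|s,\boldsymbol a^K)\big)\le\alpha\tag{4}$$

fails with probability at most $2^{|\mathcal S|}e^{-2\alpha^2M_0}$. There are at most $|\mathcal S|(nq+1)^{K_0}$ pairs $(s,\boldsymbol a^K)$. By the choice of $M_0$, (4) holds for all of them with probability at least $1-\delta$. Assume this event.

*Uniform evaluation.* For any policy of the form (1), we have $P_s=\mathbb E\,P(\cdot|s,\boldsymbol a^K)$, with the expectation of Step 4. Since $k\ge1/\alpha$,

$$\Pr(|K|>K_0)\le2^{-K_0}\,\mathbb E\,2^{|K|}\le8^{-k}e^k\le e^{-k}\le\alpha.$$

Hence $D_{\rm TV}(\hat P_s,P_s)\le2\alpha$ for all $s$. By coupling, the two laws of $s_t$ differ by at most $2\alpha t$, so

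$$|\hat J^i_j-J^i_j|\le\frac{2\alpha\gamma}{1-\gamma}\le\frac{\zeta^2}{4}.$$

The policy in (3) therefore passes the test of Step 5, and every policy that passes is feasible.

*Sample count.* We have $1/\alpha\le k$, $|\mathcal S|\le e^k$ and $2\le q\le R$. It follows that $|\mathcal S|\lceil2R^{K_0}\rceil M_0\le R^{O(k)}\log(2n/\delta)$, which is the stated bound. ∎

## C. An Auxiliary Map with Hidden Fixed Points

From here on, $\|\cdot\|$ is the maximum norm. Let $X$ be the set of probability vectors on $[N]$ with at most three non-zero entries. Put $r=1/160$ and $\Lambda=122$.

**Lemma C.1.** *For large $N$, there is a random $\Lambda$-Lipschitz map $f:[0,1]^N\to X$ with the following property. If a randomised algorithm evaluates $f$ at no more than $N^{1/3}/4$ adaptively chosen points, then with probability at least $1-N^{-1/3}$, all of these points satisfy $\|f(p)-p\|>r$.*

**Proof.** *Construction.* Let $T=\lfloor N^{1/3}\rfloor$ and $\ell_0=1$. Draw distinct labels $\ell_1,\dots,\ell_T$ uniformly from $[N]\setminus\{1\}$. Let $g$ be the piecewise linear curve through the unit vectors $g(j)=e_{\ell_j}$, held constant outside $[0,T]$. It is 1-Lipschitz, and

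$$\|g(t)-g(t')\|\ge|t-t'|/2\qquad\text{for }t,t'\in[0,T],\ |t-t'|\le1.\tag{5}$$

Let $h=1/40$, let $D(p)$ be the distance from $p$ to the curve, and let $U=\{D<3h\}$. On $U$, define

$$\omega_j=(p_{\ell_j}-3h)_+,\qquad\tau=\frac{\sum_jj\,\omega_j}{\sum_j\omega_j}.$$

Suppose that $g(t_0)$ is a nearest point, with $t_0\in[j,j+1]$. Only $\omega_j$ and $\omega_{j+1}$ can be non-zero. Each lies below the corresponding coordinate of $g(t_0)$, by at most $6h$, so their sum is in $[0.7,1]$. Consequently, $\tau$ is locally 2-Lipschitz, $\tau\in[j,j+1]$, $|\tau-t_0|\le6h$, and

$$\|p-g(\tau)\|\le9h.\tag{6}$$

Define

$$f(p)=\begin{cases}g(\tau+1-2D/h),&D\le h,\\(2-D/h)\,g(\tau-1)+(D/h-1)\,e_1,&h\le D\le2h,\\e_1,&D\ge2h.\end{cases}$$

The pieces agree where they meet, and the values lie in $X$. The map is locally Lipschitz with constant $2+3/h=\Lambda$. As its domain is convex, it is $\Lambda$-Lipschitz.

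*Locality.* Call the first index of a largest coordinate of $p$ its *top label*. If $p\in U$, that coordinate exceeds $1/2-3h>3h$. The top label is then some $\ell_j$, and every $t\in[0,T]$ with $\|p-g(t)\|<3h$ has $|t-j|<1$. In particular, $|\tau-j|\le1$.

Thus $f(p)=e_1$ when the top label is not on the path. When the top label is $\ell_j$, the value $f(p)$ is determined by $p$ and the labels up to $\ell_{j+2}$.

*Displacement.* Suppose that the top label is neither $\ell_{T-1}$ nor $\ell_T$. We show that $\|f(p)-p\|>r=h/4$.

- If $D\le h/4$, then $\tau\le T-1$ and $f(p)=g(\tau+x)$ with $x\in[1/2,1]$. By (5) and (6), $\|f(p)-p\|\ge1/4-9h>r$.
- If $D>h/4$ and $f(p)$ lies on the curve, then $\|f(p)-p\|\ge D>r$. This covers $h/4<D\le h$ and $D\ge2h$. It also covers $h<D<2h$ with $\tau\le2$, where $f(p)$ lies on the first segment.
- Otherwise, $h<D<2h$ and $\tau=j+x$, with $2\le j<T$ and $x\in[0,1]$. At the labels $\ell_j$ and $\ell_{j+1}$, the point $g(\tau)$ has entries $1-x$ and $x$, while $f(p)$ has entries at most $x$ and exactly $0$. So $\|f(p)-p\|\ge\max(x,1-2x)-9h\ge1/3-9h>r$.

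*Queries.* Run the algorithm against a modified oracle. It answers the $m$-th query truthfully if the top label is among $\ell_0,\dots,\ell_{2m-2}$, and answers $e_1$ otherwise. By locality, the $m$-th query depends only on these labels and on the algorithm's coins. Its top label therefore lies in $\{\ell_{2m-1},\dots,\ell_T\}$ with probability at most $T/(N-T)$.

There are at most $T/2$ queries, so with probability at least $1-T^2/N\ge1-N^{-1/3}$ this never happens. In that case, the run coincides with the true one, and no top label equals $\ell_{T-1}$ or $\ell_T$. ∎

## D. Proof of Theorem 5.1

We first construct a rule that says which agents fail under each joint action. We then convey its outcome through few states. Put $\epsilon=r/10=1/1600$.

**Lemma D.1.** *There is an absolute constant $a_1>0$ such that, for every $q\ge2$ and large $n$, some random map $F:[q]^n\to2^{[n]}$ has the following properties.*

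*(a) For every realisation of $F$, every agent $i$ and every product distribution of the other agents' actions, agent $i$ has an action with $\Pr(i\in F(\boldsymbol a))=o(1)$, uniformly as $n\to\infty$.*

*(b) With probability $1-o(1)$, an algorithm that evaluates $F$ at most $q^{a_1n}$ times sees only sets of size at least $\epsilon n$.*

**Proof.** Let $b=\lfloor\log_2q\rfloor$, $M=nb$ and $N=\lceil e^{\epsilon^2M/10}\rceil$. Fix a surjection $[q]\to\{\pm1\}^b$. A joint action then gives a vector $\sigma\in\{\pm1\}^M$, in which each agent owns $b$ signs.

Draw $v_1,\dots,v_N\in\{\pm1\}^M$ and $t\in[-1,1]^M$ uniformly and independently. For $z\in X$, put $y_j(z)=\sum_\ell z_\ell v_{\ell j}-t_j$. Averaging over $t_j$ first shows that

$$\mathbb E\big[v_{\ell j}\operatorname{sign}y_j(z)\big]=z_\ell,\qquad\Pr\big(|y_j(z)|\le2\epsilon\big)\le2\epsilon.$$

Let $X_0\subset X$ be an $\epsilon$-net for the 1-norm, of size $O(N^3)$. By Hoeffding's inequality and a union bound over $O(N^4)$ events, we can fix $v$ and $t$ so that, for all $z\in X_0$ and all $\ell$,

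$$\Big|\frac1M\sum_jv_{\ell j}\operatorname{sign}y_j(z)-z_\ell\Big|\le\epsilon,\qquad\#\{j:|y_j(z)|\le2\epsilon\}\le3\epsilon M.\tag{7}$$

Given $\sigma$, let $p_\ell=(\langle v_\ell,\sigma\rangle/M)_+$ and $z=f(p)$, with $f$ from Lemma C.1. Call sign $j$ *wrong* if $\sigma_jy_j(z)<-\epsilon$. Let $F$ be the set of agents that own a wrong sign.

*(a)* Changing one agent's action moves $p$ by at most $2/n$. It therefore moves each $y_j(z)$ by at most $12\Lambda/n$, since two points of $X$ differ in at most six entries.

Fix a reference action for agent $i$, and let $\bar y_j$ be the mean of $y_j(z)$ under that action. Let the agent choose $\sigma_j=\operatorname{sign}\bar y_j$ for each of its signs, breaking ties arbitrarily. For large $n$, this choice shifts $y_j(z)$ by at most $\epsilon/2$. A wrong sign thus requires the reference value to deviate from its mean by more than $\epsilon/2$. By McDiarmid's inequality, the agent fails with probability at most $2b\exp(-\epsilon^2n/(288\Lambda^2))$.

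*(b)* Suppose that $|F|<\epsilon n$, so that fewer than $\epsilon M$ signs are wrong. Take $z'\in X_0$ within $\epsilon$ of $z$ in the 1-norm. Every sign that is not wrong and has $|y_j(z')|>2\epsilon$ equals $\operatorname{sign}y_j(z')$. By (7), at most $4\epsilon M$ signs are left over, and so

$$\|p-f(p)\|\le8\epsilon+\epsilon+\epsilon=r.$$

One evaluation of $F$ takes one evaluation of $f$. Moreover, $N^{1/3}/4\ge q^{a_1n}$ for an absolute $a_1>0$ and large $n$. Lemma C.1 completes the proof. ∎

**Proof of Theorem 5.1.** *Parameters.* Put

$$\Delta=c-\beta,\qquad\lambda_0=(\beta-\Delta)_+,\qquad\theta=2\Delta/\epsilon,\qquad\lambda=\lambda_0+\theta.$$

The hypotheses give $c\le\lambda\le\gamma/2$. Let $G=\lfloor\gamma/(2\lambda)\rfloor$, so that $G\ge\gamma/(4\lambda)$.

For odd $B$, let $\kappa_B$ be the probability that $B-1$ independent fair signs sum to zero. Then $\kappa_1=1$, $\kappa_B\ge(2B)^{-1/2}$ and $\kappa_B\to0$. Take the largest odd $B$ with $\kappa_B\ge\theta/\lambda$. By maximality, $6B\ge2(B+2)>\lambda^2/\theta^2$. Since $\Delta\le2\zeta\sqrt c$,

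$$GB\ge\frac{\gamma\lambda}{24\theta^2}\ge\frac{\epsilon^2\gamma}{384\,\zeta^2}.\tag{8}$$

*The game.* There are $n=GBm$ agents, indexed by $(g,l,j)\in[G]\times[m]\times[B]$. Given a joint action $\boldsymbol a$ at the initial state, let $Y_i=1$ if $i\in F(\boldsymbol a)$, and $Y_i=-1$ otherwise. The environment draws $g\in[G]$ and $\xi\in\{\pm1\}^B$ uniformly. It then moves to the absorbing state $(g,\xi,\chi)$, where

$$\chi_l=\operatorname{sign}\sum_{j=1}^B\xi_jY_{(g,l,j)},\qquad l=1,\dots,m.$$

In that state, agent $(g,l,j)$ pays

$$\frac G\gamma\Big(\lambda+\frac\theta{\kappa_B}\,\xi_j\chi_l\Big),$$

which lies in $[0,1]$ by the choice of $G$ and $B$. All other costs are zero. Only the transitions depend on $F$, and one sample needs at most one evaluation of it.

The game uses $1+G2^{B+m}$ states. Choose the largest $m$ for which this is at most $|\mathcal S|$, and pad with unused states. For large $|\mathcal S|$, we have $2^m\le|\mathcal S|\le4^m$.

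*Costs.* Term $j$ decides the majority exactly when the other terms cancel. Hence $\mathbb E_\xi[\xi_j\chi_l]=\kappa_BY_{(g,l,j)}$, and

$$J^i(\boldsymbol\pi)=\lambda+\theta\,\mathbb EY_i=\lambda_0+2\theta\Pr(i\in F(\boldsymbol a)).\tag{9}$$

Since $\lambda_0<\beta$, Lemma D.1(a) shows that the game is recoverable for large $m$.

*Hardness.* Suppose that the output policy has average cost at most $c$. As $c-\lambda_0\le2\Delta$, equation (9) gives $\mathbb E|F(\boldsymbol a)|\le\epsilon n/2$. By Markov's inequality, one further action drawn from this policy has $|F(\boldsymbol a)|<\epsilon n$ with probability at least $1/2$.

By Lemma D.1(b), a learner with at most $q^{a_1n}-1$ samples therefore succeeds with probability $o(1)$. Finally, $n\ge GB\log|\mathcal S|/\log4$, and (8) gives the stated exponent. ∎

**Remark D.2.** Use the same game with $F(\boldsymbol a)=\{i:a^i\ne1\}$, which is recoverable, and let $\boldsymbol u$ never play action 1. By (9), feasibility forces every agent to move by at least $1-\epsilon/2$ in total variation at the initial state. The sum over agents is $\Omega(\gamma\zeta^{-2}\log|\mathcal S|)$, which matches (2) for fixed $\gamma$.

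## E. Proof of Theorem 5.2

*An embedding.* Let $L$ be a large prime, $t=10\lceil\log L\rceil$ and $V=[t]\times\mathbb F_L$. Let $\Gamma_1,\dots,\Gamma_N\subset V$ be the graphs over $[t]$ of the polynomials of degree at most $t/10$. Then $N\ge L^{t/10}$, and distinct graphs share at most $t/10$ points.

Choose a family $\mathcal H$ of subsets of $V$ that shatters every set of $6t$ points. By a union bound, $O(2^{6t}t\log(tL))=L^{O(1)}$ uniformly random subsets suffice. Define $\Phi:X\to[0,1]^{\mathcal H}$ by $\Phi(z)_h=\sum_\ell z_\ell|\Gamma_\ell\cap h|/t$. Then

$$\tfrac12\|z-z'\|\le\|\Phi(z)-\Phi(z')\|\le6\|z-z'\|.\tag{10}$$

The upper bound holds because at most six graphs are involved. For the lower bound, let $\ell$ maximise $|z_\ell-z'_\ell|$, and choose $h$ that meets the union of these graphs exactly in $\Gamma_\ell$. Each of the other graphs, at most five in number, contributes at most $\|z-z'\|/10$.

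For $x\in[0,1]^{\mathcal H}$, set

$$p_\ell(x)=\max_{z\in X}\big(z_\ell-2\|x-\Phi(z)\|\big)_+.$$

The map $p$ is 2-Lipschitz, and $p(\Phi(z))=z$ by (10).

*The game.* For each $h\in\mathcal H$, there are $K$ agents of *type* $h$, with actions $\{0,1\}$. Let $\hat x_h$ be their average action at the initial state. The environment draws $\ell\sim f(p(\hat x))$, with $f$ from Lemma C.1, and moves to a uniform point of $\Gamma_\ell$. All points of $V$ are absorbing, so $|\mathcal S|=tL+1$.

An agent of type $h$ that plays $a$ at the initial state pays the cost pair $(\gamma a,\gamma(1-a))$. At $s\in V$, it pays $(0,1-\gamma)$ if $s\in h$, and $(1-\gamma,0)$ otherwise. Put $\beta=\gamma(1-\gamma)$ and $c=\beta(1+r/4)$. If the agent plays 1 with probability $x^i$, and $y_h=\Pr(s_1\in h)$, then its two expected costs are

$$\beta(1+x^i-y_h)\qquad\text{and}\qquad\beta(1-x^i+y_h).$$

With the other agents fixed, $y_h$ is a continuous function of $x^i$ with values in $[0,1]$. Some $x^i$ thus satisfies $x^i=y_h$, so the game is recoverable.

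*Hardness.* Take a feasible joint policy and let $x=\mathbb E\hat x$. Feasibility gives $\|x-y\|\le r/4$. Also $y=\mathbb E\,\Phi(f(p(\hat x)))$, so (10) and the Hoeffding maximal inequality give

$$\|y-\Phi(f(p(x)))\|\le12\Lambda\,\mathbb E\|\hat x-x\|\le12\Lambda\sqrt{\frac{\log(2|\mathcal H|)}{2K}}.$$

Choose $K=O(\log|\mathcal H|)$ to make this at most $r/4$. Then $n=K|\mathcal H|\le|\mathcal S|^{O(1)}$, and $\|x-\Phi(f(p(x)))\|\le r/2$. Applying $p$ yields

$$\|p(x)-f(p(x))\|\le r.$$

The learner can compute $p(x)$ from its own output, and each sample takes at most one evaluation of $f$. By Lemma C.1, succeeding with probability greater than $N^{-1/3}$ requires more than $N^{1/3}/4-1=|\mathcal S|^{\Omega(\log|\mathcal S|)}$ samples. ∎
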